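\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm,a4wide}
\usepackage[numbers]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tc}{\theta^\circ}
\newcommand{\Err}{\mathrm{Err}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{When Does a Single Stepsize Suffice for Regularized TD(0)?\\ Mirror Descent Fails, Dual Averaging with an Averaged Target Succeeds}
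\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged linear TD(0) attains a robust $1/\sqrt T$ rate and a fast $1/(\omega T)$ rate with one stepsize that ignores the curvature $\omega$. We ask whether this survives when the learner uses a convex regularizer or constraint. For mirror descent, the direct extension of TD(0), it fails at every discount factor $\gamma>0$. On a well-conditioned, realizable problem in dimension $\mathcal O(\log T)$, and for every non-increasing stepsize schedule with $\sum_t\eta_t^2\le1$, no average of the iterates has an error exponent better than $(1+e^{-\pi\sqrt{1-\gamma^2}/\gamma})^{-1}$. This exponent is below $1$ and tends to $1/2$ as $\gamma\to1$. We then show that dual averaging, bootstrapping from a running average of its iterates, succeeds for \emph{every} strongly convex regularizer. On a single Markov trajectory with mixing time $\tau$, one stepsize gives bounded iterates and error $\tO(\min\{\sqrt{\tau/T},\tau/(\omega T)\})$ with high probability. For sparse and low-rank problems the same run needs only restricted curvature, and it competes with the best structured approximation of the true value function without knowing the sparsity or the rank. The main tool is a low-pass filtered regret identity for the non-symmetric TD operator.
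\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning is the standard way to evaluate a policy from a stream of transitions. With linear features its finite-time theory has two regimes. The \emph{robust} rate $1/\sqrt T$ holds for any feature covariance, while the \emph{fast} rate $1/(\omega T)$ improves on it when the curvature $\omega$ is not too small. Lee and Orabona~\cite{LO26} recently proved that there is no need to choose: with a stepsize of order $1/\sqrt t$, up to mixing and logarithmic factors, the Polyak--Ruppert (PR) average of unprojected TD(0) enjoys both.

That theorem is Euclidean and unconstrained. It cannot use prior knowledge about the weights, and with $d$ features of unit size its two bounds carry factors $d$ and $d^2$. The usual remedy is to choose a convex regularizer $\psi$ and pass the accumulated updates through the link $\nabla\psi^*$, as in exponentiated-gradient, $p$-norm and lazily projected TD~\cite{PS97,ML12}. Regret analysis handles the robust rate for such methods. The fast rate in~\cite{LO26}, however, comes from telescoping the updates into $\theta_T-\theta_0$, which requires a linear link. So we ask:
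\begin{center}
\emph{Does a single stepsize give both rates for every convex regularizer?}
\end{center}

\paragraph{The obstacle is bootstrapping.}
For least squares there is good reason to expect a positive answer. Consider the mean dynamics $\dot z=-A(\theta-\theta^*)$, $\theta=\nabla\psi^*(z)$, and let $z^*\in\partial\psi(\theta^*)$. If $A$ is symmetric and positive definite, then $\|z-z^*\|_{A^{-1}}$ is non-increasing for every $\psi$. The integrated error is therefore bounded, which is the fast rate~\cite{FB17}. The TD matrix of a non-reversible chain is generally not symmetric, and we prove that the conclusion then fails (Theorem~\ref{thm:lower}). The skew part of $A$ passes error from each coordinate to slower ones, and the loss compounds to a power of $T$.

\paragraph{Our approach: a filtered regret identity.}
We make two changes, neither involving $\omega$. The stepsize multiplies the sum of past updates, as in dual averaging, and the TD target is computed from a running average of the iterates. The analysis compares each iterate with all of its predecessors, rather than only the last one. This filters out the fluctuations that limit ordinary regret bounds to $1/\sqrt T$, and the averaged target keeps the filtered mean update pointing toward the solution. One stepsize then gives:
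\begin{itemize}
\item bounded iterates, the robust rate and the fast rate, for every strongly convex regularizer, with optimal dependence on the mixing time (Theorems~\ref{thm:robust} and~\ref{thm:fast});
\item a fast rate under restricted curvature, which yields oracle inequalities for sparse and low-rank policy evaluation (Theorem~\ref{thm:structure} and Corollary~\ref{cor:spectral}).
\end{itemize}

\section{Related Work}

We review the main lines of work here and compare rates in Section~\ref{sec:comparison}.

The asymptotic theory of linear TD is due to Tsitsiklis and Van Roy~\cite{TVR97}. Bhandari et al.~\cite{BRS18} proved robust and fast rates under Markovian sampling, using a projection and two different stepsizes. Projections were later removed for fast rates~\cite{SY19,STNM24,DMNS25} and for robust rates~\cite{LO25}, and \cite{LO26} obtained both at once. Other recent work on tuning and conditioning includes~\cite{LSBV26,KB26}. All of these results are Euclidean.

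Non-Euclidean and $\ell_1$-regularized online TD methods appear in~\cite{PS97,ML12,LML12}. Kotsalis et al.~\cite{KLL22} give fast rates for proximal TD methods with stepsizes set from the curvature. Batch sparse estimators are studied in~\cite{KN09,GLMH11,GSLG12,ZSQW26}.

For least squares, the closest result is by Flammarion and Bach~\cite{FB17}, who prove an $\mathcal O(1/T)$ rate for averaged dual averaging in general geometries. Implicit sparsity is studied under restricted isometry in~\cite{VKR19}, and Berthier~\cite{B25} relates time averages of a mirror flow to the Lasso path. These works concern gradient dynamics.

We borrow several ideas. Dual averaging is from~\cite{N09,X10} and the $p$-norm link from~\cite{G03}. Averaged targets are analyzed in~\cite{LH19}, and our target weights have the form used in~\cite{JABJ18}. Boundedness follows the self-bounding induction of~\cite{LO25,LO26}, and we decouple Markov noise by a time lag as in~\cite{DAJJ12}. Our weighted sum of convexity inequalities is a time-varying Zames--Falb multiplier~\cite{ZF68,LRP16}.

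\section{Setting and Assumptions}\label{sec:setting}

We observe one trajectory $s_1,s_2,\dots$ of a finite Markov reward process (MRP) with kernel $P$, reward $r(s,s')$, discount factor $\gamma\in[0,1)$ and value function $V$. The initial state is arbitrary. Put $Z_t=(s_t,s_{t+1})$, $\F_t=\sigma(s_1,\dots,s_t)$ and $H=1/(1-\gamma)$. We approximate $V$ by $V_\theta(s)=\ip{\phi(s)}{\theta}$, where $\theta\in\R^d$. Fix a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$.

\begin{assumption}[Ergodic MRP and bounded data]\label{ass:mrp}
The chain is irreducible and aperiodic with stationary law $\boldsymbol\pi$, and $\tau\ge1$ satisfies $\max_s\|P^k(s,\cdot)-\boldsymbol\pi\|_{\rm TV}\le4\cdot2^{-k/\tau}$ for all $k$. Moreover, $\|\phi(s)\|_*\le1$ and $|r(s,s')|\le r_\infty$, where $r_\infty>0$.
\end{assumption}

For a stationary transition $(s,s')$, let $\|U\|_D^2=\E\,U(s)^2$ and
\[
\Sigma=\E\,\phi(s)\phi(s)^\top,\qquad A=\E\,\phi(s)(\phi(s)-\gamma\phi(s'))^\top,\qquad b=\E\,r(s,s')\phi(s).
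\]
For $W\succeq0$ write $\|x\|_W^2=x^\top Wx$. We use the potential of~\cite{O18,LiO21},
\[
F(x)=x^\top Ax=(1-\gamma)\|V_x\|_D^2+\tfrac\gamma2\E(V_x(s)-V_x(s'))^2,\qquad f(\theta)=F(\theta-\theta^*),
\]
where $A\theta^*=b$. A solution exists even if $\Sigma$ is singular, since $A$ is invertible on the span of the features. The curvature is
\begin{equation}\label{eq:omega}
\omega=(1-\gamma)\min_{x\ne0}\|x\|_\Sigma^2/\|x\|^2\le1-\gamma .
\end{equation}
For the Euclidean norm this is the constant $(1-\gamma)\lambda_{\min}(\Sigma)$ of~\cite{LO26}.

\begin{assumption}[Geometry]\label{ass:geom}
The regularizer $\psi:\R^d\to\R\cup\{\infty\}$ is proper, closed and $1$-strongly convex for $\|\cdot\|$. The number $\varkappa\ge1$ is such that some norm with $\|\cdot\|_*\le\|\cdot\|_+\le2\|\cdot\|_*$ satisfies $\|x+y\|_+^2+\|x-y\|_+^2\le2\|x\|_+^2+2\varkappa\|y\|_+^2$ for all $x,y$.
\end{assumption}

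Every norm has a finite $\varkappa$. One may take $\varkappa=1$ for the Euclidean norm and $\varkappa=\mathcal O(\log 2d)$ for the $\ell_1$ and nuclear norms. Let $\Psi=\psi^*$, so that $\|\nabla\Psi(z)-\nabla\Psi(z')\|\le\|z-z'\|_*$ and
\begin{equation}\label{eq:breg}
\cB(z,\theta):=\Psi(z)+\psi(\theta)-\ip z\theta\ge\tfrac12\|\theta-\nabla\Psi(z)\|^2 .
\end{equation}

\paragraph{Comparators.}
We compete with any deterministic $\tc\in\operatorname{dom}\psi$. Its size and approximation error are
\[
R_\circ^2=r_\infty^2+\|\tc\|^2+\psi(\tc)-\min\psi,\qquad
\epsilon=\min\{\|V_{\tc}-V\|_D,\ \|V_{\tc}-V_{\theta^*}\|_D\}.
\]
For $\tc=\theta^*$ we have $\epsilon=0$ and $F(\theta-\tc)=f(\theta)$.

\begin{lemma}[The TD matrix]\label{lem:td}
For all $x,y$, we have $\|x\|_\Sigma\le\|x\|$, $\ \|x\|_\Sigma^2/H\le F(x)\le2\|x\|_\Sigma^2$, and
\[
|y^\top Ax|\le\|y\|_\Sigma\sqrt{2F(x)},\qquad |\ip{b-A\tc}{x}|\le\epsilon\sqrt{2F(x)} .
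\]
\end{lemma}
\begin{proof}
The first claims follow from the definitions. By stationarity, both $V_x(s)-\gamma V_x(s')$ and $V_x(s')-\gamma V_x(s)$ have second moment $2F(x)-(1-\gamma^2)\|x\|_\Sigma^2$. Apply Cauchy--Schwarz to $y^\top Ax=\E\,V_y(s)(V_x(s)-\gamma V_x(s'))$ and to
\[
\ip{b-A\tc}x=\E\,V_x(s)(U(s)-\gamma U(s'))=\E\,U(s')(V_x(s')-\gamma V_x(s)),
\]
which holds for both $U=V-V_{\tc}$ and $U=V_{\theta^*}-V_{\tc}$.
\end{proof}

\paragraph{Algorithms.}
The TD update with target parameter $\tilde\theta$ is
\[
g(\theta,\tilde\theta,(s,s'))=\bigl(r(s,s')+\gamma V_{\tilde\theta}(s')-V_\theta(s)\bigr)\phi(s).
\]
\emph{Mirror-descent TD(0)} is
\begin{equation}\label{eq:md}
\theta_t=\nabla\Psi\Bigl(\sum_{j<t}\eta_j\,g(\theta_j,\theta_j,Z_j)\Bigr).\tag{MD}
\end{equation}
For $\psi=\frac12\|\cdot\|_2^2$ this is plain TD(0). Our algorithm, \emph{dual averaging with an averaged target}, is
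\begin{equation}\label{eq:da}
\theta_t=\nabla\Psi\Bigl(\eta_t\sum_{j<t}g(\theta_j,\tilde\theta_j,Z_j)\Bigr),\qquad
\tilde\theta_t=\frac{(t-1)\tilde\theta_{t-1}+10H\,\theta_t}{t-1+10H}.\tag{DA}
\end{equation}
It stores $\mathcal O(d)$ numbers and outputs $\bar\theta_T=\frac1T\sum_{t\le T}\theta_t$. For a confidence level $\delta\in(0,1)$, the stepsize is
\begin{equation}\label{eq:step}
\eta_t=\frac{\eta}{\sqrt t},\qquad \eta=\frac1{cL\sqrt{\varkappa\tau}},\qquad L=\lceil\log_2(8T/\delta)\rceil .
\end{equation}
If $A$ is symmetric, for example if the chain is reversible, all our results for~\eqref{eq:da} also hold with the ordinary target $\tilde\theta_t=\theta_t$. We call this the \emph{symmetric option}.

\section{Main Results}\label{sec:main}

We first show that~\eqref{eq:md} loses the fast rate and then analyze~\eqref{eq:da}. Unless stated otherwise, $C$ and $c_0\ge2$ are numerical constants, and $C$ may change from line to line. The notation $\tO$ hides logarithmic factors.

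\subsection{Mirror Descent Loses the Fast Rate at Every Discount Factor}

Define
\[
\beta(\gamma)=\Bigl(1+\exp\bigl(-\pi\sqrt{1-\gamma^2}/\gamma\bigr)\Bigr)^{-1}\in(\tfrac12,1).
\]
For example, $\beta(0.9)\approx0.82$ and $\beta(0.99)\approx0.61$.

\begin{theorem}[Failure of mirror-descent TD(0)]\label{thm:lower}
Let $\gamma\in(0,1)$ and $\beta\in(\beta(\gamma),1)$. There is $C_1=C_1(\gamma,\beta)$ such that for every $T\ge2$ there are an MRP and features satisfying Assumption~\ref{ass:mrp} in the Euclidean norm, with
\[
d\le C_1\log T,\qquad \Sigma=I/d,\qquad \tau,\ r_\infty,\ \|\theta^*\|_\infty\le C_1,\qquad V=V_{\theta^*},
\]
and a box $\cK\ni\theta^*$, for which the following holds. Run~\eqref{eq:md} with $\psi=\frac12\|\cdot\|_2^2$ restricted to $\cK$ and any non-increasing deterministic stepsizes $\eta_t>0$ with $\sum_{t\le T}\eta_t^2\le1$. With probability at least $9/10$, every convex combination $\hat\theta$ of $\theta_1,\dots,\theta_T$ satisfies
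\[
f(\hat\theta)\ge\frac{T^{-\beta}}{C_1\log T}.
\]
\end{theorem}

The theorem covers the stepsizes of the main theorems of~\cite{LO26}. With their recommended schedule, \emph{unconstrained} TD(0) has error $\tO(1/T)$ on these instances. Thus a correct constraint makes the algorithm polynomially worse. A hard constraint is not essential. The link $(1-\varepsilon)\operatorname{proj}_\cK+\varepsilon\,\mathrm{id}$ comes from a finite, smooth regularizer, and for fixed $T$ its iterates converge uniformly to those above as $\varepsilon\to0$.

\paragraph{Proof Sketch.}
We place $\theta^*$ at a corner of a box with geometrically decreasing sides, and build a chain for which the skew part of $A$ is a discrete Hilbert transform. That matrix has bounded norm but logarithmically divergent one-sided row sums. Errors in the wide coordinates therefore hold the narrow ones at the wrong end of their intervals, however small $\gamma$ is. By induction, a coordinate of width $x^{-\beta}$ stays there until the stepsizes sum to at least $x$. See Appendix~\ref{app:lower}.

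\subsection{Bounded Iterates and Both Rates for Every Regularizer}

\begin{theorem}[Bounded iterates and robust rate]\label{thm:robust}
Under Assumptions~\ref{ass:mrp} and~\ref{ass:geom}, run~\eqref{eq:da} with stepsize~\eqref{eq:step} and $c\ge c_0$. Fix $\tc$ and let $R^2=R_\circ^2+\eta\sqrt T\epsilon^2$. With probability at least $1-\delta/4$,
\[
\max_{t\le T+1}\|\theta_t-\tc\|\le5R\qquad\text{and}\qquad
F(\bar\theta_T-\tc)\le C\Bigl(\epsilon^2+cLR_\circ^2\sqrt{\frac{\varkappa\tau}T}\Bigr).
\]
\end{theorem}

\begin{theorem}[Fast rate]\label{thm:fast}
In the setting of Theorem~\ref{thm:robust}, suppose that $\omega>0$. Let $z^\circ\in\partial\psi(\tc)$ and $\bar R=R_\circ+\|z^\circ\|_*$. With probability at least $1-\delta$, the conclusions of Theorem~\ref{thm:robust} hold and
\begin{equation}\label{eq:fast}
F(\bar\theta_T-\tc)\le C\Bigl(\epsilon^2+c^2L^3\bar R^2\,\frac{\varkappa\tau}{\omega T}\Bigr).
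\end{equation}
\end{theorem}

No smoothness of $\psi$ is required, and $\tc$ may lie on the boundary of its domain. For instance, for $\frac12\|\cdot\|_2^2$ restricted to any closed convex set containing $\theta^*$, we may take $\tc=z^\circ=\theta^*$ and obtain
\[
f(\bar\theta_T)=\tO\Bigl((r_\infty^2+\|\theta^*\|_2^2)\min\Bigl\{\sqrt{\frac\tau T},\frac{\tau}{\omega T}\Bigr\}\Bigr).
\]
On the instances of Theorem~\ref{thm:lower} this is $\tO(1/T)$.

\paragraph{Proof Sketch.}
Let $e_t=\theta_t-\tc$ and let $g_t$ be the $t$-th update. The usual regret inequality controls $\sum_t\ip{g_t}{e_t}$. Together with a stopping argument it gives Theorem~\ref{thm:robust} (Appendix~\ref{app:robust}). It cannot give more, since it pays $\sum_t\eta_t\|g_t\|_*^2\asymp\sqrt T$ for the fluctuations of the iterates.

For the fast rate we instead control $\sum_t\ip{(Mg)_t}{e_{t+1}}$, where $M$ averages over a window of length about $t/H$. This inequality has no fluctuation term. It also retains a penalty of order $\sum_t(\psi(\theta_t)-\psi(\tc))/(\eta\sqrt t)$, which is present because the regularizer's weight grows. The filter introduces a delay, and a delayed skew-symmetric term can have either sign. The averaged target resolves this: the skew part now acts only on a slow signal, while fast fluctuations see the symmetric matrix $\Sigma$ (Lemma~\ref{lem:diss}). See Appendix~\ref{app:fast}.

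\subsection{Restricted Curvature: Sparse and Low-Rank Value Functions}

When $\psi$ grows sharply in some directions at $\tc$, the retained penalty controls those directions without help from the curvature. Define
\[
\Gamma(\theta)=\psi(\theta)-\psi(\tc)-\ip{z^\circ}{\theta-\tc}+R_\circ^2/T>0 .
\]

\begin{definition}\label{def:structure}
Let $\Pi$ be an orthogonal projector with $\Pi z^\circ=z^\circ$, such that $\Pi^\perp=I-\Pi$ satisfies $\|\Pi^\perp x\|\le\|x\|$ for all $x$. We call $\Pi$ an \emph{$\alpha$-structure} at $\tc$, with $\alpha\ge1$, if for all $z$, $\theta=\nabla\Psi(z)$, $\theta'\in\operatorname{dom}\psi$ and $\xi=\Pi^\perp\xi$,
\begin{align}
\bar R\,\|\Pi^\perp(\theta-\tc)\|&\le\alpha\,\Gamma(\theta),\label{eq:S1}\\
\ip\xi{\theta'-\theta}-\cB(z,\theta')&\le\alpha\|\xi\|_*^2\,(\Gamma(\theta)+\Gamma(\theta'))/R_\circ^2 .\label{eq:S2}
\end{align}
A \emph{restricted curvature} is a number $\omega\in(0,1-\gamma]$ such that
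\begin{equation}\label{eq:RC}
\|\Pi x\|\le\frac{\|x\|_\Sigma}{\sqrt{H\omega}}+\frac{\|\Pi^\perp x\|}{2\alpha\sqrt H}\qquad\text{for all }x .
\end{equation}
\end{definition}

Condition~\eqref{eq:RC} is a compatibility condition of Lasso type. It is automatic outside the cone $\|\Pi^\perp x\|\le2\alpha\sqrt H\|\Pi x\|$, and it allows singular $\Sigma$.

\begin{theorem}[Fast rate under restricted curvature]\label{thm:structure}
If $\Pi$ is an $\alpha$-structure at $\tc$ and $c\ge c_0\alpha$, then Theorem~\ref{thm:fast} holds with any restricted curvature in place of~\eqref{eq:omega}.
\end{theorem}

The identity is always a $1$-structure, so Theorem~\ref{thm:fast} is a special case.

For the main example, let the parameters and features be symmetric $m\times m$ matrices, with the nuclear norm as $\|\cdot\|$. Alternatively, let them be diagonal matrices, which gives $\R^m$ with the $\ell_1$ norm; rank then means sparsity. Let $q$ be the smallest positive even integer with $2^q\ge16qmT$, and put
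\begin{equation}\label{eq:link}
\rho(z)=(r_\infty^q+\tr z^q)^{1/q},\qquad \Psi_0=\tfrac12\rho^2,\qquad \Psi(z)=4q\,\Psi_0\bigl(z/(4q)\bigr),\qquad\varkappa=q .
\end{equation}
This is the $p$-norm link with one extra constant coordinate: $\nabla\Psi_0(z)=\rho(z)^{2-q}z^{q-1}$.

\begin{corollary}[Sparse and low-rank oracle inequality]\label{cor:spectral}
Under Assumption~\ref{ass:mrp}, run~\eqref{eq:da} with~\eqref{eq:step}, \eqref{eq:link} and a large enough numerical constant $c$. For any fixed $\tc$ of rank at most $k$, where $k\ge1$, with probability at least $1-\delta$,
\[
F(\bar\theta_T-\tc)\le C\epsilon^2+\mathcal R_T,\qquad
\mathcal R_T=\tO\Bigl((r_\infty+\|\tc\|)^2\min\Bigl\{\sqrt{\frac\tau T},\frac{kH\tau}{\lambda_{\min}(\Sigma)T}\Bigr\}\Bigr).
\]
Consequently, $\|V_{\bar\theta_T}-V\|_D^2\le CH\bigl(\|V_{\tc}-V\|_D^2+\mathcal R_T\bigr)$.
\end{corollary}

The proof is in Appendix~\ref{app:spectral}. The algorithm uses none of $k$, $\|\tc\|$ and $\lambda_{\min}(\Sigma)$. Nothing is assumed about the TD fixed point, which may be dense and have very large norm.

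\section{Detailed Comparison with Prior Results}\label{sec:comparison}

\paragraph{Prior work on simultaneous rates.}
For unit-norm features, \cite{LO26} gives $\tO(\min\{\tau/\sqrt T,\tau^2/(\omega T)\})$ for plain TD(0), uniformly in $T$. The fast rates of~\cite{STNM24} and~\cite{DMNS25} are linear in $\tau$, but use data dropping and a curvature-dependent stepsize, respectively. Theorems~\ref{thm:robust} and~\ref{thm:fast} give $\sqrt\tau$ and $\tau$ with neither device, in every geometry. They concern a modified recursion, whose stepsize depends on $\log T$.

As functions of $\tau$, $\omega$ and $T$, our rates cannot be improved beyond logarithms. Take $\phi\equiv1$, so that $\omega=1-\gamma$, and $r(s,s')=s\in\{\pm1\}$. Start the chain from a law with mean $\pm\sqrt{\tau/(12T)}$, and at each step redraw the state from that law with probability $1/\tau$. If $T\ge\tau/\omega^2$, then $|\theta^*|\le1$. The expected number of draws is at most $2T/\tau$, so the two trajectory laws have Kullback--Leibler divergence at most $1/2$. Under one of them, any estimator misses the sign of $\theta^*$ with probability at least $1/4$, and then $f\ge\tau/(12\omega T)$. At $T=\tau/\omega^2$ this equals $\frac1{12}\sqrt{\tau/T}$.

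\paragraph{Prior work on general regularizers.}
To our knowledge, Theorem~\ref{thm:lower} is the first proof that the regularizer-independent fast rate known for least squares~\cite{FB17} breaks down under bootstrapping, and Theorem~\ref{thm:fast} is the first such rate for TD with a curvature-free stepsize. Online learning reductions also adapt to curvature in general norms~\cite{CO18}, but they assume bounded gradients and do not retain a prescribed regularizer.

\paragraph{Prior work on structured problems.}
Lasso-TD has slow and fast sparse rates~\cite{GLMH11}, but it is a batch method and its error is measured on the sampled states. Corollary~\ref{cor:spectral} is for a single pass and the stationary distribution. Its approximation factor $\mathcal O(H)$ has the same order as the classical factor $1/(1-\gamma^2)$ for the squared error of the TD fixed point. For i.i.d.\ regression, the methods of~\cite{ANW12,IBJP23} use stages whose lengths depend on the sparsity and curvature. In exchange, their leading terms scale with the noise level, whereas ours, like those of~\cite{LO26}, scale with $r_\infty+\|\tc\|$, which can be much larger.

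\paragraph{What remains open.}
Our stepsize needs an upper bound on $\tau$. We do not claim that $\beta(\gamma)$ is the exact worst-case exponent of~\eqref{eq:md}. We also do not know whether dual averaging with the ordinary target suffices when $A$ is not symmetric.

{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{ANW12} A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions. arXiv:1207.4421, 2012.
\bibitem{BCL94} K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 1994.
\bibitem{B25} R. Berthier. Diagonal linear networks and the lasso regularization path. arXiv:2509.18766, 2025.
\bibitem{BRS18} J. Bhandari, D. Russo, R. Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
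\bibitem{CO18} A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem{DAJJ12} J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. \emph{SIAM J. Optim.}, 2012.
\bibitem{DMNS25} A. Durmus, E. Moulines, A. Naumov, S. Samsonov. Finite-time high-probability bounds for Polyak--Ruppert averaged iterates of linear stochastic approximation. \emph{Math. Oper. Res.}, 2025.
\bibitem{FB17} N. Flammarion, F. Bach. Stochastic composite least-squares regression with convergence rate $O(1/n)$. \emph{COLT}, 2017.
\bibitem{F75} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{GSLG12} M. Geist, B. Scherrer, A. Lazaric, M. Ghavamzadeh. A Dantzig selector approach to temporal difference learning. \emph{ICML}, 2012.
\bibitem{G03} C. Gentile. The robustness of the $p$-norm algorithms. \emph{Mach. Learn.}, 2003.
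\bibitem{GLMH11} M. Ghavamzadeh, A. Lazaric, R. Munos, M. Hoffman. Finite-sample analysis of Lasso-TD. \emph{ICML}, 2011.
\bibitem{IBJP23} S. Ilandarideva, Y. Bekri, A. Juditsky, V. Perchet. Stochastic mirror descent for large-scale sparse recovery. arXiv:2210.12882, 2022.
\bibitem{JABJ18} C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.
\bibitem{KB26} Z. Kobeissi, \'E. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967, 2026.
\bibitem{KN09} J. Z. Kolter, A. Ng. Regularization and feature selection in least-squares temporal difference learning. \emph{ICML}, 2009.
\bibitem{KLL22} G. Kotsalis, G. Lan, T. Li. Simple and optimal methods for stochastic variational inequalities, II. \emph{SIAM J. Optim.}, 2022.
\bibitem{LH19} D. Lee, N. He. Target-based temporal-difference learning. \emph{ICML}, 2019.
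\bibitem{LO25} W.-C. Lee, F. Orabona. A robust $\tO(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation. arXiv:2506.01052, 2025.
\bibitem{LO26} W.-C. Lee, F. Orabona. A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981, 2026.
\bibitem{LRP16} L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 2016.
\bibitem{LSBV26} Y. Li, M. Schmidt, R. Babanezhad, S. Vaswani. Towards parameter-free temporal difference learning. arXiv:2603.02577, 2026.
\bibitem{LML12} B. Liu, S. Mahadevan, J. Liu. Regularized off-policy TD-learning. \emph{NeurIPS}, 2012.
\bibitem{LiO21} R. Liu, A. Olshevsky. Temporal difference learning as gradient splitting. \emph{ICML}, 2021.
\bibitem{ML12} S. Mahadevan, B. Liu. Sparse Q-learning with mirror descent. \emph{UAI}, 2012.
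\bibitem{MV74} H. Montgomery, R. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc.}, 1974.
\bibitem{N09} Y. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 2009.
\bibitem{O18} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. Preprint, 2018.
\bibitem{P94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{PS97} D. Precup, R. Sutton. Exponentiated gradient methods for reinforcement learning. \emph{ICML}, 1997.
\bibitem{STNM24} S. Samsonov, D. Tiapkin, A. Naumov, E. Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. \emph{COLT}, 2024.
\bibitem{SY19} R. Srikant, L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. \emph{COLT}, 2019.
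\bibitem{TVR97} J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 1997.
\bibitem{VKR19} T. Va\v{s}kevi\v{c}ius, V. Kanade, P. Rebeschini. Implicit regularization for optimal sparse recovery. \emph{NeurIPS}, 2019.
\bibitem{X10} L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{JMLR}, 2010.
\bibitem{ZF68} G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 1968.
\bibitem{ZSQW26} T. Zhao, C. Shi, Z. Qi, L. Wang. Sparse additive off-policy evaluation for reinforcement learning with potentially limited number of trajectories. arXiv:2608.22595, 2026.
\end{thebibliography}}

\appendix

\section{Averaging Toolkit}\label{app:toolkit}

This section is deterministic. For a sequence $x=(x_t)_{t\ge1}$, set $x_0=x_1$ and define
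\[
(\Delta x)_t=x_{t+1}-x_t,\qquad(\cL x)_t=(t-1)(x_t-x_{t-1}),\qquad M_k=(I+\cL/k)^{-1}.
\]
Thus $y=M_kx$ means $y_t=\frac{(t-1)y_{t-1}+kx_t}{t-1+k}$. The operators $M_k$ commute and preserve constants, and the target in~\eqref{eq:da} is $M_{10H}\theta$. Telescoping gives
\begin{equation}\label{eq:sumL}
\sum_{t\le n}(\cL x)_t=nx_n-\sum_{t\le n}x_t .
\end{equation}

\begin{lemma}[Averaging weights]\label{lem:weights}
Let $k\ge3$ be real and $y=M_kx$. Write $y_t=\sum_{j\le t}p_{t,j}x_j$ and $\nu_{t,i}=p_{t,i}-p_{t,i-1}$ for $i\le t$, with $p_{t,0}=0$.
\begin{enumerate}
\item[(i)] $\nu_{t,i}\ge0$, $\ \sum_jp_{t,j}=1$, $\ p_{t,t}\le k/t$, and $\sum_jp_{t,j}j^{-1/2}\le2t^{-1/2}$.
\item[(ii)] $\sum_{t\le n}x_t=(1-\frac1k)\sum_{t\le n}y_t+\frac nky_n$. The column sums $\chi_j=\sum_{t=j}^Tp_{t,j}$ lie in $[0,2]$ and are non-increasing in $j$.
\item[(iii)] $\Delta M_{k-1}=\frac{k-1}kM_k\Delta$.
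\item[(iv)] $y_t=\sum_i\nu_{t,i}\sum_{j=i}^tx_j$, and $\sum_{i\le j}\nu_{t,i}x_i=p_{t,j}(M_{k-1}x)_j$ for $j\le t$. Hence $\sum_i\nu_{t,i}(t-i+1)x_i=(M_kM_{k-1}x)_t$.
\item[(v)] If $x\ge0$ and $S=\sum_{t\le T}x_t/\sqrt t$, then $\sum_{t\le T}y_t/\sqrt t\le2S$ and $\max_{t\le T}\sqrt t\,y_t\le kS$.
\end{enumerate}
\end{lemma}
\begin{proof}
The recursion gives $p_{t,t}=\frac k{k+t-1}$ and $p_{t,j-1}/p_{t,j}=\frac{j-1}{k+j-2}\le1$. Increasing weights average the decreasing sequence $j^{-1/2}$ to at most its uniform mean, so (i) follows. The identity in (ii) is~\eqref{eq:sumL}; applied to a unit impulse it gives $\chi_j=\frac k{k-1}(1-\frac Tkp_{T,j})$. For (iii), use $\Delta\cL=(I+\cL)\Delta$, which gives $\Delta M_{k-1}^{-1}=\frac k{k-1}M_k^{-1}\Delta$. The first identity in (iv) is Abel summation. By the ratio above, $p_{t,j}^{-1}\sum_{i\le j}\nu_{t,i}x_i$ obeys the recursion of $M_{k-1}$ in $j$. This proves the second identity, and summing it over $j$ proves the third. Part (v) follows from $\chi_j\le2$ and $p_{t,j}\le k/t$.
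\end{proof}

To treat both versions of the algorithm together, put $(W,h)=(\Sigma,H)$ for~\eqref{eq:da} and $(W,h)=(A,1)$ for the symmetric option. In both cases, Lemma~\ref{lem:td} gives
\begin{equation}\label{eq:W}
\tfrac1h\|x\|_W^2\le F(x)\le2\|x\|_W^2,\qquad |y^\top Ax|\le\|y\|_W\sqrt{2F(x)},\qquad \|x\|_\Sigma^2\le\tfrac Hh\|x\|_W^2 .
\end{equation}
Let $K=10h$ and $B=8K$. Given a sequence $e$, let $\bar e_n=\frac1n\sum_{t\le n}e_t$ and define
\begin{gather*}
\tilde e=M_Ke,\qquad u=M_Be,\qquad v=M_Ku,\qquad w=u-v,\qquad\check e=M_{B-1}e,\qquad a=A\tilde e+W(e-\tilde e),\\
\cE=\sum_{t\le T}\bigl(F(v_t)+\|w_t\|_W^2\bigr)+\frac TK\bigl(\|v_T\|_W^2+\|w_T\|_W^2\bigr).
\end{gather*}
When $e_t=\theta_t-\tc$, the stationary mean of $g(\theta_t,\tilde\theta_t,\cdot)$ is, in both versions,
\begin{equation}\label{eq:mean}
\bar g_t=b-A\tc-a_t .
\end{equation}

\begin{lemma}[Dissipation]\label{lem:diss}
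For every sequence $e$:
\begin{enumerate}
\item[(a)] $\sum_{t\le n}\ip{a_t}{e_t}\ge\frac n9F(\bar e_n)$ for all $n$.
\item[(b)] $\sum_{t\le T}\ip{(M_Ba)_t}{e_t}\ge\cE/64$.
\item[(c)] $TF(\bar e_T)\le C\cE$, and $\sum_{t\le T}\|y_t\|_W^2\le Ch\cE$ for $y\in\{u,v,w,\check e\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use that $(\cL\,\Omega(x))_t\le\ip{\nabla\Omega(x_t)}{(\cL x)_t}$ for differentiable convex $\Omega$.

(a) With $y=e-\tilde e=\cL\tilde e/K$, inequality~\eqref{eq:W} gives, at each time,
\[
\ip ae=F(\tilde e)+y^\top A\tilde e+\|y\|_W^2+\tilde e^\top Wy\ge\tfrac12F(\tilde e)+\tfrac1{2K}\cL\|\tilde e\|_W^2 .
\]
By~\eqref{eq:sumL} and $K=10h$, the sum over $t\le n$ is at least $S=\frac14\sum_{t\le n}F(\tilde e_t)+\frac n{2K}\|\tilde e_n\|_W^2$. Since $\sqrt F$ is a seminorm, Lemma~\ref{lem:weights}(ii) gives $n\sqrt{F(\bar e_n)}\le2\sqrt{nS}+2\sqrt{nS/K}\le3\sqrt{nS}$.

(b) We have $M_Ba=Av+Ww$, $\ \cL v=Kw$, and
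\begin{equation}\label{eq:evw}
e=u+\cL u/B=v+\tfrac98w+\cL w/B .
\end{equation}
Let $\Omega(v,w)=\frac12\|v\|_W^2+\frac18w^\top Av+\frac1{16}\|w\|_W^2$. Since $\frac18|w^\top Av|\le\frac14\|v\|_W\|w\|_W\le\frac13\|v\|_W^2+\frac3{64}\|w\|_W^2$,
\[
\tfrac1{64}(\|v\|_W^2+\|w\|_W^2)\le\Omega\le\|v\|_W^2+\tfrac18\|w\|_W^2 .
\]
So $\Omega$ is a nonnegative quadratic form, hence convex, and
\[
\tfrac1K\cL\Omega\le v^\top Ww+\tfrac18F(w)+\ip{Av+Ww}{\cL w/B}.
\]
Expanding $\ip{Av+Ww}e$ with~\eqref{eq:evw}, we get
\begin{align*}
\ip{M_Ba}e-\tfrac1K\cL\Omega&\ge F(v)+\tfrac98w^\top Av+\tfrac98\|w\|_W^2-\tfrac18F(w)\\
&\ge F(v)-\tfrac85\sqrt{F(v)}\,\|w\|_W+\tfrac78\|w\|_W^2\ \ge\ \tfrac15F(v)+\tfrac3{40}\|w\|_W^2 .
\end{align*}
Now sum over $t$ using~\eqref{eq:sumL} and $\Omega/K\le\frac1{10}F(v)+\frac1{80}\|w\|_W^2$.

(c) Two applications of Lemma~\ref{lem:weights}(ii) give
\[
T\sqrt{F(\bar e_T)}\le\sum_{t\le T}\sqrt{F(v_t)}+\tfrac TK\sqrt{F(v_T)}+\tfrac TB\sqrt{F(u_T)}\le C\sqrt{T\cE}.
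\]
The claim for $u,v,w$ follows from~\eqref{eq:W}. Finally, $\check e=\frac{B-1}Bu+\frac1BM_{B-1}u$, and $\sum_t\|(M_{B-1}u)_t\|_W^2\le2\sum_t\|u_t\|_W^2$ by Jensen's inequality and the column sums.
\end{proof}

\section{Bounded Iterates: Proof of Theorem~\ref{thm:robust}}\label{app:robust}

\subsection{A two-time identity}

Let $g_t=g(\theta_t,\tilde\theta_t,Z_t)$, $G_t=\sum_{j<t}g_j$, $z_t=\eta_tG_t$ and $e_t=\theta_t-\tc$. Put $\psi_t=\psi(\theta_t)-\psi(\tc)\ge-R_\circ^2$ and $\Phi_t=\cB(z_t,\tc)/\eta_t\ge0$. Note that $\Phi_1\le R_\circ^2/\eta$. By the definition of $\cB$, for all $i,t$,
\[
\Phi_i-\cB(z_i,\theta_{t+1})/\eta_i=\ip{G_i}{e_{t+1}}-\psi_{t+1}/\eta_i .
\]
Subtract this from the same equation with $i=t+1$, in which $\cB$ vanishes. For $i\le t$ we get
\begin{equation}\label{eq:two}
\Bigl\langle\sum_{j=i}^tg_j,\,e_{t+1}\Bigr\rangle=\Phi_{t+1}-\Phi_i+\Bigl(\frac1{\eta_{t+1}}-\frac1{\eta_i}\Bigr)\psi_{t+1}+\frac{\cB(z_i,\theta_{t+1})}{\eta_i}.
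\end{equation}

\subsection{Markov noise and localization}

Let $\sigma=\inf\{t:\|e_t\|>5R\}$. By~\eqref{eq:breg}, $\|e_1\|\le\sqrt2R$, so $\sigma\ge2$. In this subsection, all sequences are computed from the frozen iterates $\theta_{\min(t,\sigma-1)}$. These are adapted to $(\F_t)$ and agree with the true iterates for $t<\sigma$. Define
\[
\zeta_t=g_t-\bar g_t,\qquad N_{i,t}=\sum_{j=i}^t\zeta_j,\qquad\ell=\lceil\tau L\rceil,\qquad\Lambda=RL\sqrt{\varkappa\tau}=\frac R{c\eta}.
\]
The scalar TD errors are at most $13R$ in absolute value. So for $t<\sigma$ we have $\|z_{t+1}-z_t\|_*\le\eta_t\|g_t\|_*+\frac{\eta_t}{2t}\|G_t\|_*\le CR\eta_t$. Hence the frozen iterates have increments of norm at most $CR\eta_t$, and so do their targets, by Lemma~\ref{lem:weights}(i) and (iii). Using $\eta\sqrt\ell\le1$, and boundedness when $t\le2\ell$, we obtain
\begin{equation}\label{eq:lag}
\|\theta_t-\theta_{t-\ell}\|+\|\tilde\theta_t-\tilde\theta_{t-\ell}\|\le CR\sqrt{\ell/t}\qquad(t>\ell).
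\end{equation}

\begin{lemma}[Localized noise]\label{lem:noise}
Let $(x_t)$ be adapted with $\|x_t\|\le100R$. Each of the following holds with probability at least $1-\delta/4$.
\begin{enumerate}
\item[(a)] $\|N_{i,t}\|_*\le C\Lambda\sqrt{t-i+1}$ for all $i\le t\le T$.
\item[(b)] For all $n\le T$,
\[
\Bigl|\sum_{t\le n}\ip{\zeta_t}{x_t}\Bigr|\le C\Lambda\Bigl(\sum_{t\le n}\|x_t\|_\Sigma^2\Bigr)^{1/2}+C\Lambda^2+CR\sqrt\ell\sum_{t\le n}\frac{\|x_t\|}{\sqrt t}+CR\sum_{\ell<t\le n}\|x_t-x_{t-\ell}\| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $t>\ell$ let $g_t'=g(\theta_{t-\ell},\tilde\theta_{t-\ell},Z_t)$ and $\zeta'_t=g_t'-\E[g_t'\mid\F_{t-\ell}]$. For $t\le\ell$ let $\zeta'_t=0$. Given $\F_{t-\ell}$, the law of $Z_t$ is within $4\cdot2^{-L}\le1/T$ of stationarity. With~\eqref{eq:lag}, this gives $\|\zeta_t-\zeta'_t\|_*\le CR\sqrt{\ell/t}$ for $t\le T$. Also $\|\zeta'_t\|_*\le CR$, and $\zeta'_t$ is $\F_{t+1}$-measurable. Therefore $(\zeta'_t)$ is a martingale difference sequence along each residue class modulo $\ell+1$.

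(a) Apply Lemma~\ref{lem:conc}(i) with $\lambda=4L$ to each class in each interval. There are at most $T^3$ such sums, and $2T^3e^{-4L}\le\delta/4$. Cauchy--Schwarz over the classes gives $\|\sum_{j=i}^t\zeta'_j\|_*\le CR\sqrt{\varkappa\ell L(t-i+1)}$. The remainder is at most $CR\sqrt\ell\sum_{j=i}^tj^{-1/2}\le CR\sqrt{\ell(t-i+1)}$.

(b) The last two terms pay for replacing $\ip{\zeta_t}{x_t}$ by $Y_t=\ip{\zeta'_t}{x_{t-\ell}}$, with $Y_t=0$ for $t\le\ell$. We have $|Y_t|\le CR^2$ and
\[
\E[Y_t^2\mid\F_{t-\ell}]\le CR^2\,\E[\ip{\phi(s_t)}{x_{t-\ell}}^2\mid\F_{t-\ell}]\le CR^2\bigl(\|x_{t-\ell}\|_\Sigma^2+R^2/T\bigr).
\]
Apply Lemma~\ref{lem:conc}(ii) with $\lambda=4L$ to each class and each $n$. The total failure probability is at most $2LT^2e^{-4L}\le\delta/4$. Sum over the classes by Cauchy--Schwarz, using $R^2\ell L\le2\Lambda^2$.
\end{proof}

\subsection{Bootstrap}

Work on the event of Lemma~\ref{lem:noise}(b) for the frozen errors $x=e$, and let $n\le\min(T,\sigma-1)$. By~\eqref{eq:lag}, $|\sum_{t\le n}\ip{\zeta_t}{e_t}|\le C\Lambda R\sqrt n+C\Lambda^2$. This sum is also at most $CR^2n$, so it is at most $C\Lambda R\sqrt n$. By~\eqref{eq:mean} and Lemmas~\ref{lem:td} and~\ref{lem:diss}(a),
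\[
\sum_{t\le n}\ip{\bar g_t}{e_t}\le n\epsilon\sqrt{2F(\bar e_n)}-\tfrac n9F(\bar e_n)\le9n\epsilon^2-\tfrac n{18}F(\bar e_n).
\]
For the true iterates, \eqref{eq:two} with $i=t$ and~\eqref{eq:breg} give
\[
\Phi_{t+1}-\Phi_t\le\ip{g_t}{e_t}+\tfrac{\eta_t}2\|g_t\|_*^2+(\eta_{t+1}^{-1}-\eta_t^{-1})R_\circ^2 .
\]
Summing, and taking $c_0$ large enough,
\[
\Phi_{n+1}+\frac n{18}F(\bar e_n)\le\frac{R_\circ^2}{\eta_{n+1}}+9n\epsilon^2+C\Lambda R\sqrt n+C\eta R^2\sqrt n\le\frac{(9+C/c)R^2}{\eta_{n+1}}\le\frac{10R^2}{\eta_{n+1}} .
\]
By~\eqref{eq:breg}, $\|e_{n+1}\|^2\le20R^2$, so $\sigma\ne n+1$. Hence $\sigma>T+1$. Taking $n=T$ gives $F(\bar e_T)\le CR^2/(\eta\sqrt T)$, which is the stated bound.\qed

\section{Fast Rates: Proof of Theorems~\ref{thm:fast} and~\ref{thm:structure}}\label{app:fast}

It suffices to prove Theorem~\ref{thm:structure}. If $\eta\sqrt T\epsilon^2>R_\circ^2$, then Theorem~\ref{thm:robust} already gives $F(\bar e_T)\le C\epsilon^2$. So assume $R^2\le2R_\circ^2$.

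Let $p,\nu,\chi$ be the weights of $M_B$. Unless stated otherwise, sums run over $t\le T$ and $i\le t$. Define
\[
x_t=w_t-\tfrac B{B-1}v_t,\qquad x'_t=\chi_t\Pi^\perp\check e_t-\Pi x_t .
\]
Computed from the frozen iterates, $x'$ is adapted and bounded by $100R$. We work on the intersection of the bootstrap event, the event of Lemma~\ref{lem:noise}(a), and the event of Lemma~\ref{lem:noise}(b) for $x'$. It has probability at least $1-\delta$, and on it no freezing occurs up to time $T+1$.

Put $\Gamma_t=\Gamma(\theta_t)$ and
\[
\cP=\frac\alpha{R_\circ}\sum_{t=1}^{T+1}\frac{\Gamma_t}{\sqrt t},\qquad X=\frac{\bar R}\eta\sqrt{\frac L\omega},\qquad\Err=X\sqrt\cE+X^2+\Lambda\cP .
\]
We will show that $\cE\le C(X^2+T\epsilon^2)$. Since $h\le H\le1/\omega$, the quantities $L\Lambda^2/\omega$, $h\Lambda^2$ and $hLR^2$ are all at most $CX^2$.

\subsection{Preliminary estimates}

By~\eqref{eq:RC} and~\eqref{eq:W}, every vector $y$ satisfies
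\begin{equation}\label{eq:RCW}
\|\Pi y\|\le\frac{\|y\|_W}{\sqrt{h\omega}}+\frac{\|\Pi^\perp y\|}{2\alpha\sqrt h}.
\end{equation}
By~\eqref{eq:S1}, $\sum_t\|\Pi^\perp e_t\|/\sqrt t\le\cP$. So Lemma~\ref{lem:weights}(v) gives, for each sequence $y\in\{u,v,w,\check e,x\}$,
\begin{equation}\label{eq:off}
\sum_t\frac{\|\Pi^\perp y_t\|}{\sqrt t}\le C\cP,\qquad\max_{t\le T}\sqrt t\,\|\Pi^\perp y_t\|\le Ch\cP .
\end{equation}
Multiplying these bounds gives $\sum_t\|\Pi^\perp y_t\|^2\le Ch\cP^2$. With~\eqref{eq:RCW}, \eqref{eq:W} and Lemma~\ref{lem:diss}(c),
\begin{equation}\label{eq:on}
\sum_t\bigl(\|y_t\|_\Sigma^2+\|\Pi y_t\|^2\bigr)\le C(\cE/\omega+\cP^2).
\end{equation}
Finally, applying $M_K$, $M_{B-1}$ or $M_B$ to a sequence bounded by $CR$ produces increments of size at most $CRh/t$. The result therefore has \emph{total variation} at most $CRhL$ on $[1,T]$.

\subsection{The filtered regret inequality}

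Multiply~\eqref{eq:two} by $\nu_{t,i}$ and sum, using Lemma~\ref{lem:weights}(iv). By Lemma~\ref{lem:weights}(iii), the potentials telescope:
\[
\sum_t(M_B\Delta\Phi)_t=\tfrac B{B-1}\bigl((M_{B-1}\Phi)_{T+1}-\Phi_1\bigr)\ge-2\Phi_1\ge-CX^2 .
\]
Let $\hat\zeta=M_B\zeta$, let $\mu_t=\sum_jp_{t,j}(\eta_{j+1}^{-1}-\eta_j^{-1})$, and let $\mathcal J=\sum_{t,i}\nu_{t,i}\cB(z_i,\theta_{t+1})/\eta_i$. We obtain
\begin{equation}\label{eq:master}
\sum_t\mu_t\psi_{t+1}\le CX^2+I_1+I_2+I_3,
\end{equation}
where
\[
I_1=\sum_t\ip{(M_B\bar g)_t}{e_{t+1}},\qquad I_2=\sum_t\ip{\hat\zeta_t}{\Pi^\perp e_{t+1}}-\mathcal J,\qquad I_3=\sum_t\ip{\hat\zeta_t}{\Pi e_{t+1}} .
\]
By summation by parts and the total variation bound, replacing $e_{t+1}$ by $e_t$ changes $I_1$ and $I_3$ by at most $CR^2hL\le CX^2$. In particular, \eqref{eq:mean} and Lemmas~\ref{lem:td} and~\ref{lem:diss} give
\begin{equation}\label{eq:I1}
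I_1\le-\cE/64+C\epsilon\sqrt{T\cE}+CX^2 .
\end{equation}

\subsection{The penalty term}

The sequence $\eta_{t+1}^{-1}-\eta_t^{-1}$ is decreasing and lies between $\frac1{3\eta\sqrt t}$ and $\frac1{2\eta\sqrt t}$. By Lemma~\ref{lem:weights}(i) and (iii), $\mu$ is non-increasing, $\frac1{3\eta\sqrt t}\le\mu_t\le\frac1{\eta\sqrt t}$, and $|(\cL\mu)_t|/B\le\frac1{\eta\sqrt t}$.

Let $E=\sum_t\mu_te_{t+1}$. Since $\mu$ is monotone, $E$ differs from $\sum_t\mu_te_t$ by at most $CR/\eta$ in norm. Using $e=u+\cL u/B$ and summing by parts,
\[
\sum_t\mu_te_t=\sum_t\mu_tu_t+\frac{T-1}B\mu_Tu_T-\frac1B\sum_{t<T}\bigl(\mu_t+(\cL\mu)_{t+1}\bigr)u_t .
\]
Cauchy--Schwarz and Lemma~\ref{lem:diss}(c) then give $\|E\|_W\le C(\sqrt{hL\cE}+R)/\eta$. By $z^\circ=\Pi z^\circ$, \eqref{eq:RCW} and~\eqref{eq:S1},
\[
|\ip{z^\circ}E|\le\bar R\|\Pi E\|\le CX\sqrt\cE+CX^2+\tfrac12\sum_t\mu_t\Gamma_{t+1}.
\]
Now $\psi_{t+1}=\Gamma_{t+1}+\ip{z^\circ}{e_{t+1}}-R_\circ^2/T$. Also $\Gamma_1\le C\bar R^2$, because $\theta_1$ minimizes $\psi$, and $R_\circ/\eta\ge c\Lambda/\sqrt2$. Therefore
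\begin{equation}\label{eq:pen}
\sum_t\mu_t\psi_{t+1}\ge\frac c{9\alpha}\Lambda\cP-CX\sqrt\cE-CX^2 .
\end{equation}

\subsection{Noise outside the structure}

Write $\hat\zeta_t=\sum_i\nu_{t,i}N_{i,t}$ and $e_{t+1}=e_i+(\theta_{t+1}-\theta_i)$. By Lemma~\ref{lem:weights}(iv), the terms with $e_i$ add up to
\[
\sum_{t,i}\nu_{t,i}\ip{N_{i,t}}{\Pi^\perp e_i}=\sum_t\sum_{j\le t}p_{t,j}\ip{\zeta_j}{\Pi^\perp\check e_j}=\sum_j\chi_j\ip{\zeta_j}{\Pi^\perp\check e_j}.
\]
For the remaining terms, use~\eqref{eq:S2} with $\xi=\eta_i\Pi^\perp N_{i,t}$. By duality, $\Pi^\perp$ also contracts $\|\cdot\|_*$. So Lemma~\ref{lem:noise}(a) gives
\begin{align*}
\sum_{t,i}\nu_{t,i}\ip{\Pi^\perp N_{i,t}}{\theta_{t+1}-\theta_i}-\mathcal J
&\le\frac{C\alpha\eta\Lambda^2}{R_\circ^2}\sum_{t,i}\nu_{t,i}(t-i+1)\frac{\Gamma_i+\Gamma_{t+1}}{\sqrt i}\\
&\le\frac{C\eta\Lambda^2}{R_\circ}\cP\ \le\ C\Lambda\cP .
\end{align*}
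For the second line, $\nu_{t,i}(t-i+1)$ is the kernel of $M_BM_{B-1}$. It has column sums at most $4$, and it maps the sequence $t^{-1/2}$ to at most $4t^{-1/2}$. Thus
\begin{equation}\label{eq:I2}
I_2\le\sum_t\ip{\zeta_t}{\chi_t\Pi^\perp\check e_t}+C\Lambda\cP .
\end{equation}

\subsection{Noise inside the structure}

We have the product rule $(\cL\ip{\hat\zeta}{y})_t=\ip{\hat\zeta_t}{(\cL y)_t}+\ip{(\cL\hat\zeta)_t}{y_{t-1}}$, and $\cL\hat\zeta=B(\zeta-\hat\zeta)$. Take $y=\Pi x$, sum using~\eqref{eq:sumL}, and replace $y_{t-1}$ by $y_t$ at a cost of $CR^2hL$. This gives
\[
\frac1B\sum_t\ip{\hat\zeta_t}{\Pi(\cL x)_t}\le\frac TB\ip{\hat\zeta_T}{\Pi x_T}+\frac{B-1}B\sum_t\ip{\hat\zeta_t}{\Pi x_t}-\sum_t\ip{\zeta_t}{\Pi x_t}+CX^2 .
\]
By~\eqref{eq:evw}, $e=v+(\frac98+\frac B{8(B-1)})w+\cL x/B$. Since $v+\frac{B-1}Bx=\frac{B-1}Bw$, the terms $\ip{\hat\zeta_t}{\Pi v_t}$ cancel, leaving
\[
I_3\le3\sum_t\|\hat\zeta_t\|_*\|\Pi w_t\|+\frac TB\|\hat\zeta_T\|_*\|\Pi x_T\|-\sum_t\ip{\zeta_t}{\Pi x_t}+CX^2 .
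\]
We have $\sum_i\nu_{t,i}=p_{t,t}\le B/t$ and $\sum_i\nu_{t,i}(t-i+1)=1$. So Lemma~\ref{lem:noise}(a) and Cauchy--Schwarz give $\|\hat\zeta_t\|_*\le C\Lambda\sqrt{h/t}$. By~\eqref{eq:RCW} and~\eqref{eq:off}, the first two terms above are at most
\[
C\Lambda\sum_t\frac1{\sqrt t}\Bigl(\frac{\|w_t\|_W}{\sqrt\omega}+\|\Pi^\perp w_t\|\Bigr)+\frac{C\Lambda\sqrt T}h\Bigl(\frac{\|x_T\|_W}{\sqrt\omega}+\|\Pi^\perp x_T\|\Bigr)\le C\Lambda\Bigl(\sqrt{\frac{L\cE}\omega}+\cP\Bigr).
\]
Adding~\eqref{eq:I2}, we conclude that
\begin{equation}\label{eq:I23}
I_2+I_3\le\sum_t\ip{\zeta_t}{x'_t}+C\,\Err .
\end{equation}

\subsection{Conclusion}

We bound $\sum_t\ip{\zeta_t}{x_t'}$ by Lemma~\ref{lem:noise}(b), in which $\Lambda^2\le CX^2$. Since $x'_t=\chi_t\check e_t-\Pi(\chi_t\check e_t+x_t)$ and $\|\cdot\|_\Sigma\le\|\cdot\|$, estimate~\eqref{eq:on} gives $\Lambda(\sum_t\|x'_t\|_\Sigma^2)^{1/2}\le C\,\Err$. By~\eqref{eq:off}, \eqref{eq:on} and Cauchy--Schwarz,
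\[
R\sqrt\ell\sum_t\frac{\|x'_t\|}{\sqrt t}\le CR\sqrt\ell\,\Bigl(\cP+\sqrt L\Bigl(\sum_t\|\Pi x_t\|^2\Bigr)^{1/2}\Bigr)\le C\,\Err .
\]
Since $\chi$ is bounded and monotone, $x'$ has total variation at most $CRhL$. So the last term of the lemma is at most $CR^2\ell hL\le Ch\Lambda^2\le CX^2$.

Combining~\eqref{eq:master}, \eqref{eq:I1}, \eqref{eq:pen} and~\eqref{eq:I23},
\[
\frac\cE{64}+\frac c{9\alpha}\Lambda\cP\le C(X+\epsilon\sqrt T)\sqrt\cE+CX^2+C\Lambda\cP ,
\]
where $C$ depends on neither $c$ nor $\alpha$. If $c\ge c_0\alpha$ with $c_0\ge9C$, the left side absorbs $C\Lambda\cP$, and so $\cE\le C(X^2+T\epsilon^2)$. Lemma~\ref{lem:diss}(c) gives $F(\bar e_T)\le C(X^2/T+\epsilon^2)$, which is~\eqref{eq:fast}.\qed

\section{Failure of Mirror Descent: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this section, constants may depend on $\gamma$ and $\beta$, but not on $T$ or the stepsizes.

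\paragraph{Parameters.}
The condition $\beta>\beta(\gamma)$ reads $\log\frac\beta{1-\beta}>\pi\sqrt{1-\gamma^2}/\gamma$. For $p\in(0,1)$ and $\vartheta\in(0,\pi/2)$, let
\[
a_0=1-\gamma p\cos\vartheta,\qquad a_1=\gamma p\sin\vartheta .
\]
As $p\to1$ and $\cos\vartheta\to\gamma$, we have $a_0/a_1\to\sqrt{1-\gamma^2}/\gamma$. So we can fix $p$, an integer $n$, and a multiple $\vartheta$ of $2\pi/n$ such that $\log\frac\beta{1-\beta}>\pi a_0/a_1$. Next,
\[
\sum_{k\ge1}\frac{e^{-(1-\beta)\iota k}-e^{-\beta\iota k}}k=\log\frac{1-e^{-\beta\iota}}{1-e^{-(1-\beta)\iota}}\longrightarrow\log\frac\beta{1-\beta}\qquad\text{as }\iota\downarrow0 .
\]
So we can fix $\iota>0$ and an integer $k_0$ such that
\begin{equation}\label{eq:gain}
\frac{a_1}\pi\sum_{k=1}^{k_0}\frac{e^{-(1-\beta)\iota k}}k\ \ge\ a_2:=a_0+\frac{a_1}\pi\sum_{k\ge1}\frac{e^{-\beta\iota k}}k .
\end{equation}
Put $\varsigma_j=e^{\iota j}$ and $\lambda_j=\varsigma_j^{-\beta}$. Let $d$ be the smallest positive even integer with $\varsigma_d\ge\sqrt T$.

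\paragraph{The chain.}
Let $J$ be the $d\times d$ skew-symmetric matrix with $J_{ji}=\frac1{\pi(i-j)}$ for $i\ne j$. By Lemma~\ref{lem:classical}(i), $\|J\|_{\rm op}\le1$. Hence there is an orthonormal basis $(o_i,o_i')_{i\le d/2}$ such that $J=\sum_i\nu_i(o_i'o_i^\top-o_io_i'^\top)$ with $|\nu_i|\le1$.

The states are the pairs $(i,k)$ with $i\le d/2$ and $k\in\mathbb Z_n$, and
\[
\phi(i,k)=\cos(k\vartheta)\,o_i+\sin(k\vartheta)\,o_i' .
\]
From $(i,k)$, the chain moves to $(i,k\pm1)$ with probability $p(1\pm\nu_i)/2$. With probability $1-p$ it jumps to a uniformly random state. The stationary law is uniform, and the distance to it after $k$ steps is at most $p^k$, so $\tau\le C$. Since $0<\vartheta<\pi/2$, the features have mean zero and $\Sigma=I/d$. Moreover, $\E[\phi(s')\mid s]=p(\cos\vartheta\,I+\sin\vartheta\,J)\phi(s)$, so
\[
A=(a_0I+a_1J)/d .
\]
Let $\theta^*=-Y\mathbf 1$, for a constant $Y$ chosen below, and put
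\[
r(s,s')=V_{\theta^*}(s)-\gamma V_{\theta^*}(s'),\qquad\cK=\theta^*+\prod_{j=1}^d[0,\lambda_j].
\]
Then $V=V_{\theta^*}$ and $|r|\le3Y$. With $e_t=\theta_t-\theta^*$ and $A_{(s,s')}=\phi(s)(\phi(s)-\gamma\phi(s'))^\top$, the update is $-A_{Z_t}e_t$. The link is the Euclidean projection onto $\cK$. So $e_{t,j}$ is $y_{t,j}$ clipped to $[0,\lambda_j]$, where
\[
y_t=Y\mathbf 1+N_t-(a_0I+a_1J)E_t,\qquad E_t=\frac1d\sum_{i<t}\eta_ie_i,\qquad N_t=\sum_{i<t}\eta_i(A-A_{Z_i})e_i .
\]

\paragraph{The noise.}
We use the Poisson decomposition of~\cite{LO26}. For any $Y$, we have $\|e_t\|_2\le C$ and $\|e_{t+1}-e_t\|_2\le C\eta_t$. Let $U(z)=\sum_{k\ge1}\E[A-A_{Z_k}\mid Z_1=z]$, so that $\|U(z)\|_{\rm op}\le C$ and $A-A_{Z_i}=U(Z_i)-\E[U(Z_{i+1})\mid Z_i]$. Then
\[
N_t=\sum_{i<t}\eta_i\bigl(U(Z_{i+1})-\E[U(Z_{i+1})\mid Z_i]\bigr)e_i+\sum_{i<t}\eta_i\bigl(U(Z_i)-U(Z_{i+1})\bigr)e_i .
\]
The first sum is a martingale with second moment at most $C\sum_i\eta_i^2\le C$. By summation by parts and monotonicity of the stepsizes, the second has norm at most $C(\eta_1+\sum_i\eta_i^2)\le C$. Doob's inequality gives a constant $C_2$, independent of $Y$, such that $\max_{t\le T}\|N_t\|_2\le C_2$ with probability at least $9/10$. Set $Y=C_2+1+a_2\varsigma_{k_0}$ and work on this event.

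\paragraph{The induction.}
Let $\sigma_t=\frac1d\sum_{i<t}\eta_i$. We prove by induction on $j$ that
\begin{equation}\label{eq:stuck}
e_{t,j}=\lambda_j\qquad\text{whenever }t\le T\text{ and }\sigma_t\le\varsigma_j .
\end{equation}
It suffices to show that $y_{t,j}\ge1$. We always have $0\le E_{t,i}\le\lambda_i\sigma_t$, so
\[
y_{t,j}\ge1+a_2\varsigma_{k_0}+\frac{a_1}\pi\sum_{k=1}^{j-1}\frac{E_{t,j-k}}k-a_2\lambda_j\sigma_t .
\]
This settles the case $j\le k_0$. For $j>k_0$, the induction hypothesis gives $E_{t,i}\ge\lambda_i\min(\sigma_t,\varsigma_i)$ for all $i<j$. Hence $y_{t,j}\ge1+\varphi(\sigma_t)$, where
\[
\varphi(x)=\frac{a_1}\pi\sum_{k=1}^{k_0}\frac{\lambda_{j-k}\min(x,\varsigma_{j-k})}k-a_2\lambda_jx .
\]
The function $\varphi$ is concave and $\varphi(0)=0$. Since $\lambda_{j-k}\varsigma_{j-k}=\lambda_j\varsigma_je^{-(1-\beta)\iota k}$, inequality~\eqref{eq:gain} gives $\varphi(\varsigma_j)\ge0$. So $\varphi\ge0$ on $[0,\varsigma_j]$, which proves~\eqref{eq:stuck}.

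By Cauchy--Schwarz, $\sigma_t\le\sqrt T\le\varsigma_d$ for all $t\le T$. So the last coordinate of every $e_t$, and hence of $\hat\theta-\theta^*$, equals $\lambda_d\ge e^{-2\iota}T^{-\beta/2}$. Finally, $f(\hat\theta)\ge(1-\gamma)\lambda_d^2/d$ and $d\le C\log T$.\qed

\section{The Spectral Link: Proof of Corollary~\ref{cor:spectral}}\label{app:spectral}

We treat symmetric matrices. In the diagonal case, take all eigenvectors below to be coordinate vectors. Write $|\theta|$ for the matrix absolute value and $\psi_0=\Psi_0^*$, so that $\psi=4q\psi_0$.

\paragraph{Geometry.}
Since $m^{1/q}\le2$, Lemma~\ref{lem:classical}(ii) shows that $\varkappa=q$ is valid, with the Schatten-$q$ norm as $\|\cdot\|_+$. The function $\rho$ is convex, being the Schatten norm of $\operatorname{diag}(r_\infty,z)$. Let $y=z/\rho(z)$. Differentiate twice, drop a nonpositive term, and apply Young's inequality in an eigenbasis of $y$:
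\begin{equation}\label{eq:hess}
\nabla^2\Psi_0(z)[\xi,\xi]\le\sum_{i=0}^{q-2}\tr(y^i\xi y^{q-2-i}\xi)\le(q-1)\tr(y^{q-2}\xi^2).
\end{equation}
As $\tr y^{q-2}\le m^{2/q}\le4$, the function $\Psi$ is $1$-smooth for the operator norm. So Assumption~\ref{ass:geom} holds.

Since $\Psi_0$ grows superlinearly, its gradient is onto. Write $\tc=\nabla\Psi_0(\hat z)$, $z^\circ=4q\hat z$ and $\rho_\circ=\rho(\hat z)$. We have $r_\infty\le\rho_\circ$, $\|\tc\|\le2\rho_\circ$, and $\rho_\circ^2=r_\infty^q\rho_\circ^{2-q}+\ip{\hat z}{\tc}$. It follows that $\rho_\circ\le r_\infty+\|\tc\|\le3\rho_\circ$ and
\[
\psi_0(\tc)-\min\psi_0=\ip{\hat z}{\tc}-\tfrac12\rho_\circ^2+\tfrac12r_\infty^2\le\rho_\circ^2 .
\]
Hence $\rho_\circ^2/2\le R_\circ^2\le Cq\rho_\circ^2$ and $\bar R\le Cq\rho_\circ$.

Let $U$ be the orthogonal projector onto $\ker\tc=\ker\hat z$, and define $\Pi^\perp x=UxU$. This contracts the nuclear norm and annihilates $z^\circ$.

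\paragraph{Lower bounds on $\Gamma$.}
Let $\theta=\nabla\Psi_0(z)$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $o_i$. Put $\kappa_i=o_i^\top Uo_i$ and $b_i=(o_i^\top\hat z^qo_i)^{1/q}$. H\"older's inequality in an eigenbasis of $\hat z$ gives
\[
|o_i^\top\hat zo_i|\le b_i(1-\kappa_i)^{1-1/q}\le b_i(1-\kappa_i/2).
\]
Let $z^\dagger=\sum_i\operatorname{sign}(\lambda_i)\max(b_i,\rho_\circ/2)\,o_io_i^\top$, so that $\rho(z^\dagger)^q\le\rho_\circ^q(1+m2^{-q})$. By Fenchel's inequality at $z^\dagger$,
\[
\cB_0:=\psi_0(\theta)+\Psi_0(\hat z)-\ip{\hat z}\theta\ge\ip{z^\dagger-\hat z}\theta-\tfrac12\rho_\circ^2m2^{-q}\ge\tfrac14\rho_\circ\tr(|\theta|U)-\tfrac12\rho_\circ^2m2^{-q}.
\]
Also, $\cB_0=\Psi_0(\hat z)-\Psi_0(z)-\rho(z)\ip{\nabla\rho(z)}{\hat z-z}\ge\frac12(\rho_\circ-\rho(z))^2$ by convexity of $\rho$. Since $\Gamma(\theta)=4q\cB_0+R_\circ^2/T$ and $R_\circ^2/T\ge8q\rho_\circ^2m2^{-q}$,
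\begin{equation}\label{eq:Gam}
\Gamma(\theta)\ge q\rho_\circ\tr(|\theta|U)+q\rho_\circ^2m2^{-q},\qquad\Gamma(\theta)\ge2q(\rho_\circ-\rho(z))^2 .
\end{equation}
As $\|U\theta U\|\le\tr(|\theta|U)$, condition~\eqref{eq:S1} holds with a numerical $\alpha$.

\paragraph{Condition~\eqref{eq:S2}.}
Use $x^{q-2}\le2|x|^{q-1}+2^{2-q}$ on the eigenvalues of $y$ to get
\[
\tr(y^{q-2}U)\le\min\bigl\{4,\ 2\tr(|\theta|U)/\rho(z)+4m2^{-q}\bigr\}\le8\Gamma(\theta)/(q\rho_\circ^2).
\]
The last step uses the first bound in~\eqref{eq:Gam} if $\rho(z)\ge\rho_\circ/2$, and the second otherwise. If $\xi=U\xi U$, then $\xi^2\preceq\|\xi\|_*^2U$. So~\eqref{eq:hess} gives, for all $z$,
\[
\nabla^2\Psi(z)[\xi,\xi]\le C\|\xi\|_*^2\,\Gamma(\nabla\Psi(z))/R_\circ^2 .
\]
Now fix $\theta=\nabla\Psi(z)$, $\theta'$ and such a $\xi\ne0$. Let $D=\ip\xi{\theta'-\theta}$ and $S=C\|\xi\|_*^2(\Gamma(\theta)+\Gamma(\theta'))/R_\circ^2$. For $x\in(0,1)$, choose $z_x$ with $\nabla\Psi(z_x)=\theta+x(\theta'-\theta)$. Since $\Gamma$ is convex, $\nabla^2\Psi(z_x)[\xi,\xi]\le S$. Let $\varphi(x)=\psi(\theta+x(\theta'-\theta))$. Fenchel's inequality at $z_x+\varepsilon(D/S)\xi$ gives
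\[
\varphi(x+\varepsilon)\ge\varphi(x)+\varepsilon\ip{z_x}{\theta'-\theta}+\varepsilon^2D^2/(2S)+o(\varepsilon^2).
\]
So the convex function $\varphi$ has $\varphi''\ge D^2/S$ almost everywhere on $(0,1)$. Therefore
\[
\cB(z,\theta')=\varphi(1)-\varphi(0)-\ip z{\theta'-\theta}\ge D^2/(2S)\ge D-S/2,
\]
which is~\eqref{eq:S2} with a numerical $\alpha$.

\paragraph{Conclusion.}
The matrix $\Pi x=x-UxU$ has rank at most $2k$, so $\|\Pi x\|\le\sqrt{2k}\,\|x\|_{\rm F}$. If $\lambda_{\min}(\Sigma)>0$, then $\omega=(1-\gamma)\lambda_{\min}(\Sigma)/(2k)\le1-\gamma$ is a restricted curvature. Theorems~\ref{thm:robust} and~\ref{thm:structure} give the first claim. The second follows from $\|V_{\bar\theta_T}-V\|_D^2\le2HF(\bar\theta_T-\tc)+2\|V_{\tc}-V\|_D^2$.\qed

\section{Technical Lemmas}

\begin{lemma}[Martingale inequalities]\label{lem:conc}
Let $Y_1,\dots,Y_n$ be martingale differences, where $n\le T$, and let $\lambda>0$.
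\begin{enumerate}
\item[(i)] If $\|Y_i\|_+\le y$, then $\|\sum_iY_i\|_+\le y\sqrt{2\varkappa n\lambda}$ with probability at least $1-2e^{-\lambda}$.
\item[(ii)] If the $Y_i$ are real, $|Y_i|\le y$, and $Q$ is the sum of their conditional variances, then $|\sum_iY_i|\le2\sqrt{Q\lambda}+y\sqrt{2\lambda}+y\lambda$ with probability at least $1-2Le^{-\lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is \cite[Theorem~3.5]{P94}. Freedman's inequality~\cite{F75} gives $\Pr(|\sum_iY_i|>\sqrt{2v\lambda}+y\lambda,\ Q\le v)\le2e^{-\lambda}$ for each fixed $v$. Part (ii) follows by a union bound over $v=2^jy^2$, $0\le j\le\lceil\log_2T\rceil$.
\end{proof}

\begin{lemma}[Classical inequalities]\label{lem:classical}
(i) (Hilbert; see~\cite{MV74}.) For complex $x_1,\dots,x_d$, we have $|\sum_{i\ne j}x_i\bar x_j/(i-j)|\le\pi\sum_i|x_i|^2$.

(ii) (Ball, Carlen and Lieb~\cite{BCL94}.) For $q\ge2$, the Schatten-$q$ norm satisfies $\|x+y\|_q^2+\|x-y\|_q^2\le2\|x\|_q^2+2(q-1)\|y\|_q^2$.
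\end{lemma}

\end{document}
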